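# Energy-Independent Learning of Gaussian States Takes Exactly $2n$ Copies at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many copies of an $n$-mode bosonic Gaussian state must be measured jointly in order to learn it with a sample complexity that does not depend on its energy. The answer is exactly $2n$. With measurements on $2n$ copies at a time, $O(n^3/\varepsilon^2)$ copies suffice to learn any Gaussian state to trace distance $\varepsilon$. With measurements on at most $2n-1$ copies at a time, states of energy $E$ require $\Omega_n(\log\log E)$ copies, even when the measurements are adaptive and non-Gaussian. This dependence on $E$ is tight. The threshold is $2n-1$ for states of mean zero, and $2$ for pure states. These results answer questions of Chen, Gong, Ye, and Zhang, and of Rubin. The lower bound rests on a weighted Fourier decoupling inequality for the paraboloid, which we prove with an explicit constant.

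## 1 Introduction

A Gaussian distribution can be learned in total variation distance from a number of samples that does not depend on its mean or covariance. The quantum version of this problem is less forgiving. A Gaussian state is also described by a mean and a covariance, but measuring all of its coordinates adds noise, which hides the directions of small variance. The standard remedy is to adapt the measurement to the state gradually. This costs $\log\log E$ rounds, where $E$ is an *a priori* bound on the energy [BMEM25].

This cost is unavoidable for Gaussian measurements [CGYZ26], and it disappears if the learner may measure all of its copies together [CFG+26]. Between these lies the natural model in which the learner performs arbitrary measurements, but only on a few copies at a time. Chen, Gong, Ye, and Zhang [CGYZ26] gave an energy-independent two-copy protocol for pure states of one mode, and left general states open. Rubin [Rub26a, Question 10.9] asked whether single copies already suffice. We address the quantitative form of both questions:

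> *How many copies must be measured together to learn a Gaussian state with no bound on its parameters?*

### 1.1 Results

A *$t$-copy protocol* proceeds in rounds. In each round it applies an arbitrary measurement, chosen using all earlier outcomes, to at most $t$ fresh copies. Only classical information is kept between rounds. It *learns to error $\varepsilon$* if its output is within trace distance $\varepsilon$ of the unknown state with probability at least $2/3$. A state is *centred* if its mean is zero.

**Upper bound.** Blocks of $2n$ copies remove all dependence on the parameters.

**Theorem 1.1.** *For all $n\ge1$ and $\varepsilon\in(0,1)$, there is a $2n$-copy protocol that learns every $n$-mode Gaussian state to error $\varepsilon$ from $O(n^3/\varepsilon^2)$ copies. For centred states, a $(2n-1)$-copy protocol does the same.*

The only non-Gaussian operation in this protocol is one fixed single-mode measurement, used $O(n^2)$ times.

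**Lower bound.** Our main result is that one copy fewer is not enough.

**Theorem 1.2.** *Let $1\le t\le 2n-1$ and $E\ge4n$. Any $t$-copy protocol that learns every $n$-mode Gaussian state of energy at most $E$ to error $1/3$ needs at least*
$$\frac{\ln\ln E}{(t+1)\ln(16t)}-C_t$$
*rounds, where $C_t$ depends only on $t$. If $t\le2n-2$, this holds even for centred states. If $t=1$, it holds even for pure states.*

Single-copy protocols need only $O(n\log\log E+n^3/\varepsilon^2)$ copies (Proposition 3.5, essentially from [BMEM25]). So for fixed $n$ and $\varepsilon\le1/3$, the sample complexity is $\Theta(\log\log E)$ when $t<2n$, and $\Theta(1)$ when $t\ge2n$. We do not claim that the dependence on $n$ in either sample bound is optimal.

Together with a short argument for pure states (Proposition 3.6), we get the following classification.

| Class of $n$-mode Gaussian states | Least $t$ allowing energy-independent learning |
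|---|---|
| All | $2n$ |
| Centred | $2n-1$ |
| Pure | $2$ |
| Pure and centred | $1$ |

In particular, no fixed block size works for all $n$, and the second copy in the protocol of [CGYZ26] is necessary. Rubin's question has a negative answer in general, and a positive answer in its special case of one centred, squeezed thermal mode.

### 1.2 Technical Overview

#### 1.2.1 The Upper Bound

It is enough to find coordinates in which the covariance is not too small in any direction. For one centred mode, we do so by measuring the variable conjugate to $X^2$. This estimates the slope of the state in phase space, with an error that does not depend on the slope.

Now take $n$ modes, and measure all but one of them. The remaining mode has a mean that is an unknown affine function of at most $2n-2$ observed numbers. Any $2n$ points in $\mathbb R^{2n-2}$ are affinely dependent. So we can interfere $2n$ copies in a way that cancels the mean exactly, without knowing the function. This reduces to the case of one centred mode, and an induction handles the modes in turn.

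#### 1.2.2 The Lower Bound

We choose a family in which this cancellation is impossible. A block of $t<2n$ copies then amounts to one copy of a wavefunction
$$e^{i(b\cdot x+a|x|^2)}h(x),\qquad x\in\mathbb R^t,$$
with all $t+1$ parameters $(b,a)$ unknown.

As a function of $(b,a)$, the amplitude of any measurement outcome has its Fourier transform supported on a paraboloid. Curvature prevents such functions from concentrating at fine scales. We deduce that on a parameter region of diameter $\ell$, the likelihood of any measurement is nearly dominated by one that is almost constant at scale $\sqrt\ell$. Each round can therefore shrink the uncertainty only by a power, which leads to $\log\log E$ rounds.

### 1.3 Related Work

Bittel, Mele, Eisert, and Mele [BMEM25] introduced adaptive unsqueezing, which we use as a subroutine. They also removed the energy dependence given access to the transposed state. Energy-dependent lower bounds were proved for non-adaptive single-copy Gaussian measurements in [CMF+26], and for all Gaussian measurements in [CGYZ26]. The latter bound allows any block size, and so is incomparable with Theorem 1.2. Its hard family is pure and centred, and is therefore easy for non-Gaussian measurements.

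With unrestricted joint measurements, the sample complexity is $\Theta(n^2/\varepsilon^2)$ [CFG+26]. The advantage of joint measurements in the dependence on $n$ is studied in [Rub26a, CMMP26].

Rubin [Rub26b, Section 12] also treats energy-independent learning with few-copy non-Gaussian measurements. We have seen only the opening discussion of that section. We therefore claim no priority for the existence of few-copy protocols as such, or for their pure and one-mode cases. The contribution we claim is the lower bound, together with the exactly matching block size. We know of no earlier energy-dependent lower bound for Gaussian states that allows arbitrary adaptive measurements on each block.

Our decoupling inequality is a weighted form of Bourgain's subcritical decoupling [Bou13] (see also [BD15]), in the spirit of refined decoupling [GIOW20]. The proof follows the broad–narrow method of Bourgain and Guth [BG11]. Its multilinear step is a version of the theorem of [BCT06], proved by iterating the Loomis–Whitney inequality as in [Gut15, Bej17]. The usual statements lose an unspecified subpolynomial factor, which would not give a rate in Theorem 1.2, so we give a full proof.

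## 2 Preliminaries

### 2.1 Notation

We write $|x|$ for the Euclidean norm and $\preceq$ for the Loewner order. The *spectrum* of a function is the support of its Fourier transform. The letter $C$ denotes a constant that may change from line to line, and $A\lesssim B$ means $A\le CB$. Constants are absolute in Section 3. In Section 4, they may depend on $t$ and on the parameter $B$ introduced there.

### 2.2 Useful Inequalities

The first inequality is a form of Hölder's inequality.

**Lemma 2.1 (Radon).** *For $x_i\ge0$, $q_i>0$, and $\eta>0$,*
$$\Big(\sum_i x_i\Big)^{1+\eta}\Big(\sum_i q_i\Big)^{-\eta}\le\sum_i x_i^{1+\eta}q_i^{-\eta}.$$

The second is usually stated for $\gamma=1/d$. Smaller exponents follow from Jensen's inequality.

**Lemma 2.2 (Loomis–Whitney [LW49]).** *Let $Q\subset\mathbb R^{d+1}$ be an axis-parallel cube. For $0\le j\le d$, let $H_j\ge0$ be independent of coordinate $j$. If $0<\gamma\le1/d$, then $\operatorname{avg}_Q\prod_jH_j^\gamma\le\prod_j(\operatorname{avg}_QH_j)^\gamma$.*

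**Lemma 2.3 (Carbery–Wright [CW01]).** *If $f\ne0$ is a polynomial of degree at most $r$, and $g$ is a standard Gaussian vector, then $\Pr\big[|f(g)|\le\gamma(\mathbb Ef(g)^2)^{1/2}\big]\le Cr\gamma^{1/r}$ for all $\gamma>0$.*

### 2.3 Gaussian States

The facts in this subsection are standard [Ser17].

An $n$-mode system has Hilbert space $L^2(\mathbb R^n)$ and quadratures $R=(X_1,P_1,\dots,X_n,P_n)$. Here $X_j$ is multiplication by $x_j$, and $P_j=-2i\partial_j$. Thus $[R_j,R_k]=2i\Omega_{jk}$, where $\Omega$ is the standard symplectic matrix.

A state is *Gaussian* if its Wigner function is a normal density $\mathcal N(\mu,V)$. The vacuum has $V=I$. We define the *energy* as $\operatorname{tr}V+|\mu|^2$, which is proportional to the oscillator energy. We view matrices as quadratic forms on linear observables, so that $V(f\cdot R)=f^TVf$. The uncertainty principle gives
$$(f^T\Omega h)^2\le(f^TVf)(h^TVh)\quad\text{for all }f,h,\qquad\text{and hence}\qquad V\succeq\Omega V^{-1}\Omega^T.\tag{1}$$

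A *frame* is a choice of quadratures $SR$ with $S$ symplectic. The learner can pass to any frame by applying a unitary to each copy. Every $U\succ0$ has a *Williamson frame*, in which it equals $\operatorname{diag}(\nu_1,\nu_1,\dots,\nu_n,\nu_n)$ with $\nu_1\ge\dots\ge\nu_n$. If $U$ dominates the covariance of a state, then $\nu_n\ge1$.

*Homodyning* a mode measures its $X$. *Heterodyning* a mode measures $(X,P)$ with independent added noise $\mathcal N(0,I_2)$. The outcomes are distributed as if $R$ were a classical sample from $\mathcal N(\mu,V)$. The unmeasured modes are left in the Gaussian state given by classical conditioning. In particular, their covariance is a Schur complement, and their mean is affine in the outcomes (linear if $\mu=0$).

### 2.4 Known Estimators

We need a coarse covariance estimate that requires no bounds on the parameters. The following is the covariance part of the preconditioning lemma of Bie, Kamath, and Singhal.

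**Lemma 2.4 ([BKS22]).** *Given $d+1$ samples from $\mathcal N(\mu,\Sigma)$ on $\mathbb R^d$ with $\Sigma\succ0$, and $\beta\in(0,1/2)$, a known multiple $U$ of the sample covariance satisfies, with probability at least $1-\beta$,*
$$\Sigma\preceq U\preceq O\big(d^2\beta^{-2}\log(1/\beta)\big)\,\Sigma.$$

We finish all of our protocols with the following learner.

**Lemma 2.5 ([BMEM25, Theorem 3]).** *Given $\Lambda\ge100$, there is a single-copy protocol that estimates any Gaussian state with $V\succeq I/\Lambda$ to trace distance $\varepsilon$, with probability at least $0.9$, from*
$$O\big((n+\log\log\log\Lambda)\log\log\Lambda+n^3/\varepsilon^2\big)$$
*copies.*

## 3 Learning without an Energy Bound

### 3.1 One Centred Mode

We begin with a single mode. Describe its covariance by a triple $(s,a,\sigma)$, where $X$ has variance $s^2$, and $P-aX$ is uncorrelated with $X$ and has variance $\sigma^2$. By (1), $s\sigma\ge1$.

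Define an isometry $\mathcal J:L^2(\mathbb R)\to L^2(\mathbb R)\otimes\mathbb C^2$ by
$$(\mathcal J\psi)_\pm(y)=(2\sqrt y)^{-1/2}\,\psi(\pm\sqrt y)\ \text{ for }y>0,\qquad(\mathcal J\psi)_\pm(y)=0\ \text{ for }y\le0.$$
The *slope measurement* applies $\mathcal J$, measures $-i\partial_y$ to get $\lambda$, and outputs $\hat a=4\lambda$. This is the standard covariant measurement for the group generated by $X^2$ (see [Hol11]).

**Lemma 3.1 (Slope Measurement).** *On a centred one-mode Gaussian state, $|\hat a-a|\le C\beta^{-3}\sigma/s$ with probability at least $1-\beta$.*

*Proof.* Multiplication by $e^{-iax^2/4}$ changes the slope to zero and shifts $\hat a$ by $-a$. The dilation $X\mapsto X/s$ multiplies $\hat a$ by $s^2$ and $\sigma$ by $s$. So we may assume that $a=0$ and $s=1$. The state is then a mixture of the wavefunctions
$$\psi_b(x)=(2\pi)^{-1/4}e^{ibx/2-x^2/4},\qquad b\sim\mathcal N(0,\sigma^2-1).$$

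Let $c=\beta/8$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $[-c,c]$ and to $1$ outside $[-2c,2c]$, with $|\chi'|\lesssim1/c$. Then $\|(1-\chi)\psi_b\|^2\le2c$, and
$$\|\partial_y\mathcal J(\chi\psi_b)\|^2=\int\frac1{4x^2}\Big|(\chi\psi_b)'-\frac{\chi\psi_b}{2x}\Big|^2dx\lesssim\frac{1+b^2}{c^4}.$$
Apply Chebyshev's inequality to the part $\chi\psi_b$, and average over $b$. This gives
$$\Pr[|\lambda|>\tau]\le4c+\frac{C\sigma^2}{c^4\tau^2}.$$
Taking $\tau$ to be a large multiple of $\beta^{-3}\sigma$ proves the claim. ∎

### 3.2 Subroutines

Fix $\beta$. Let $K=K(\beta)\ge2$ bound both the factor in Lemma 2.4, for $d\le2n$, and the square of the factor in Lemma 3.1. Thus $K=\operatorname{poly}(n/\beta)$. In the next three lemmata, we assume that every use of these two results succeeds. We take a union bound afterwards.

Let $V_m$ be the covariance of modes $1,\dots,m$ conditioned on $X_{m+1},\dots,X_n$. It is the covariance of a quantum state, so it satisfies (1). Note that $V_n=V$. The first lemma is the unsqueezing argument of [BMEM25].

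**Lemma 3.2 (Unsqueezing).**

1. *From $2n+1$ copies, measured singly, we can compute $U$ with $V_m+I\preceq U\preceq K(V_m+I)$.*
2. *If $V_m\preceq U\preceq\Lambda V_m$, then $V_m\succeq\Lambda^{-1/2}I$ in the Williamson frame of $U$.*

*Proof.* For the first part, heterodyne modes $1,\dots,m$, homodyne the rest, and apply Lemma 2.4. Then take the Schur complement, which is monotone and homogeneous.

For the second part, let $D$ be the diagonal form of $U$. By (1), $V_m\succeq\Omega D^{-1}\Omega^T=D^{-1}$. Hence $V_m\succeq\frac12(D^{-1}+D/\Lambda)\succeq\Lambda^{-1/2}I$. ∎

An *unsqueezing step* applies the two parts in turn. For $\Lambda\ge1$, it turns a guarantee $V_m\succeq I/\Lambda$ into $V_m\succeq I/\sqrt{2K\Lambda}$. So if $\Lambda\ge2$, then $\lceil\log_2\log_2\Lambda\rceil$ steps give $V_m\succeq I/(4K)$.

The next lemma removes the noise from one mode. It is the only place where the protocol of Theorem 1.1 measures copies jointly.

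**Lemma 3.3 (One Noiseless Mode).** *Let $\Gamma=I_{2m-2}\oplus0_2$. Using $O(n)$ copies in blocks of at most $2n$, we can compute $U$ with*
$$V_m+\Gamma\preceq U\preceq4K^2(V_m+\Gamma).$$
*For centred states, blocks of $2n-1$ suffice.*

*Proof.* Take a block of $2n$ copies. On copy $i$, heterodyne the modes before $m$ and homodyne the modes after $m$. The outcome $z_i$ has $n+m-2\le2n-2$ coordinates. Mode $m$ is left with mean $\mu_0+Mz_i$, for unknown $\mu_0$ and $M$. Its covariance $W$ is the Schur complement of $V_m+\Gamma$ onto that mode.

The equations $\sum_ic_i=0$ and $\sum_ic_iz_i=0$ are at most $2n-1$ linear constraints on $c\in\mathbb R^{2n}$. Choose a solution of unit norm. Mix the $2n$ remaining modes by a real orthogonal matrix with first row $c$. The first output mode is centred and has covariance $W$. If the original state is centred, then $\mu_0=0$, so we can drop the first constraint and one copy.

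Let $W$ have parameters $(s,a,\sigma)$, and produce three centred modes in this way. Homodyning two of them gives $\hat s$ with $s^2/K\le\hat s^2\le s^2$, by Lemma 2.4. The slope measurement on the third gives $\hat a$ with $(\hat a-a)^2\le K\sigma^2/s^2$.

Let $\Gamma_*$ be the covariance with parameters $(\hat s,\hat a,1/\hat s)$. It has determinant one, so it equals $I_2$ in a known frame. Using $1/s^2\le\sigma^2$, for all real $u,v$ we have
$$\Gamma_*\big(u(P-aX)+vX\big)=\frac{u^2}{\hat s^2}+\big(u(\hat a-a)+v\big)^2\hat s^2\le3K(u^2\sigma^2+v^2s^2).$$
So $\Gamma_*\preceq3KW$. Since $0\oplus W\preceq V_m+\Gamma$, it follows that
$$V_m+\Gamma\preceq V_m+(I\oplus\Gamma_*)\preceq4K(V_m+\Gamma).$$
Finally, apply Lemma 3.2(1) in the frame where $\Gamma_*=I_2$. ∎

### 3.3 General States with $2n$ Copies at a Time

We now pass from a good frame for $V_{m-1}$ to one for $V_m$. Write $R'$ for the quadratures of modes $1,\dots,m-1$, and $(X,P)$ for those of mode $m$. For a vector $k\in\mathbb R^{2m-2}$, let $k_j\in\mathbb R^2$ be its part on mode $j$.

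For $\kappa\in\mathbb R^{2m-2}$, the *shear by $\kappa$* is the change of frame
$$(R',X,P)\mapsto(R'+\Omega\kappa X,\ X,\ P-\kappa\cdot R').$$
It preserves the commutation relations. Running Lemma 3.3 in the sheared frame, and converting back, gives a subroutine $\mathrm{Est}(\kappa)$. Its output satisfies
$$V_m+\Gamma_\kappa\preceq U\preceq4K^2(V_m+\Gamma_\kappa),\qquad\text{where }\ \Gamma_\kappa(uP+vX+h\cdot R')=|h+u\kappa|^2.\tag{2}$$

> **Algorithm 1: $\mathrm{AddMode}(m)$**
>
> 1. Let $U_0=\mathrm{Est}(0)$. Apply the shear that makes $R'$ orthogonal to $X$ under $U_0$. Then pass to the Williamson frame of $U_0$ on $R'$. Steps 2 and 3 refer to this frame.
> 2. Set $\kappa=0$. For $j=1,\dots,m-1$: let $U=\mathrm{Est}(\kappa)$, find $(\hat a,\hat k)$ minimising $U(P-\hat aX-\hat k\cdot R')$, and set $\kappa_j\leftarrow\hat k_j$.
> 3. Let $U=\mathrm{Est}(\kappa)$, and pass to its Williamson frame.
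> 4. Perform $O(\log(2n\log_2K))$ unsqueezing steps on $V_m$.

**Lemma 3.4 (Adding a Mode).** *If $m=1$ or $V_{m-1}\succeq I/(4K)$, then $V_m\succeq I/(4K)$ after Algorithm 1.*

*Proof.* Let $K_1=20K^3$. Before Step 1, we have
$$|h|^2\le4K\,h^TV_{m-1}h\le4K\,V_m(h\cdot R'+vX).$$
So by (2), $V_m\preceq U_0\preceq K_1V_m$ on the span of $R'$ and $X$. Step 1 preserves this span. Afterwards, $U_0$ restricted to $R'$ is a diagonal matrix $D$ with entries $\nu_1\ge\dots\ge\nu_{m-1}\ge1$, each repeated twice. For all $h$ and $v$,
$$V_m(h\cdot R')\le h^TDh\le K_1V_m(h\cdot R'+vX).\tag{3}$$

Let $O=P-aX-k\cdot R'$ be the residual of the regression of $P$ on $(X,R')$ under $V_m$, and let $\sigma^2=V_m(O)$. Apply (1) to $O$ and $h\cdot R'$. With (3), this gives $(k^T\Omega h)^2\le\sigma^2h^TDh$ for all $h$. Therefore
$$\sum_j|k_j|^2/\nu_j\le\sigma^2.\tag{4}$$

Let $e_j=\sum_{i\le j}|\kappa_i-k_i|^2$ after iteration $j$ of Step 2, with $e_0=0$. At the start of that iteration, (4) and the ordering of the $\nu_i$ give $|\kappa-k|^2\le e_{j-1}+\nu_j\sigma^2$. By (3), the choice of $(\hat a,\hat k)$, and (2),
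$$\nu_j|\hat k_j-k_j|^2\le K_1V_m(P-\hat aX-\hat k\cdot R')\le K_1U(O)\le K_1^2\big(\sigma^2+|\kappa-k|^2\big).$$
Since $\nu_j\ge1$, we get $e_j+2\sigma^2\le(1+K_1^2)(e_{j-1}+2\sigma^2)$. So at the end of Step 2,
$$|\kappa-k|^2\le2(1+K_1^2)^n\sigma^2.$$

Any observable can be written as $Y=uO+vX+h\cdot R'$. It satisfies
$$\Gamma_\kappa(Y)\le2|h|^2+2u^2|\kappa-k|^2\qquad\text{and}\qquad V_m(Y)\ge u^2\sigma^2+|h|^2/K_1.$$
Hence $\Gamma_\kappa\preceq K^{O(n)}V_m$, and the matrix in Step 3 satisfies $V_m\preceq U\preceq K^{O(n)}V_m$. By Lemma 3.2(2), Step 3 ends with $V_m\succeq K^{-O(n)}I$. Step 4 then gives the claim. ∎

*Proof of Theorem 1.1.* Run Algorithm 1 for $m=1,\dots,n$. Stage $m$ changes the frame only on modes $1,\dots,m$, so its conclusion is the hypothesis of the next stage.

In total, we use Lemmata 2.4 and 3.1 at most $O(n^2+n\log\log K)$ times, with $O(n)$ copies each time. Take $\beta=1/(Cn^2)$ with $C$ large. Then all uses succeed with probability at least $0.9$, and they consume $O(n^3)$ copies.

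We end in a known frame with $V\succeq I/(4K)$, where $K=\operatorname{poly}(n)$. Apply Lemma 2.5 in this frame, and undo the change of frame, which preserves trace distance. ∎

### 3.4 Smaller Blocks

The next proposition matches the dependence on $E$ in Theorem 1.2. It removes a triple logarithm from Lemma 2.5.

**Proposition 3.5.** *For $E\ge4$, a single-copy protocol learns Gaussian states of energy at most $E$ from $O(n\log\log E+n^3/\varepsilon^2)$ copies, with success probability at least $0.85$.*

*Proof.* By (1), $V\succeq I/E$. Perform $J=\lceil\log_2\log_2E\rceil$ unsqueezing steps, using $\beta_j=2^{j-J}/100$ in step $j$. With probability at least $0.98$, we end with $V\succeq I/\Lambda$, where
$$\log_2\Lambda\le1+\sum_{j=1}^J2^{j-J-1}\log_2(2K(\beta_j))=O(\log 2n).$$
Now apply Lemma 2.5. ∎

**Proposition 3.6.** *All pure Gaussian states can be learned from $O(n^3/\varepsilon^2)$ copies by a two-copy protocol. For centred pure states, single copies suffice.*

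*Proof.* A balanced beam splitter turns two copies into one centred copy with the same covariance. So it is enough to find a good frame for a wavefunction proportional to
$$\exp\big(-x^T\Sigma^{-1}x/4+i\,x^TAx\big),$$
where $A$ is real and symmetric. Homodyning gives samples from $\mathcal N(0,\Sigma)$. By Lemma 2.4 with $\beta=0.01$, and a linear change of variables, we may assume that $I\preceq\Sigma^{-1}\preceq KI$ with $K=\operatorname{poly}(n)$.

Measure $u=x/|x|$. The remaining wavefunction in $y=|x|^2>0$ is proportional to $y^{(n-2)/4}e^{-y(w-iu^TAu)}$, where $w=u^T\Sigma^{-1}u/4$. Extend it by zero and measure $-i\partial_y$. Taking the Fourier transform, the outcome is $u^TAu+w\xi$, where $\xi$ has density proportional to $(1+\xi^2)^{-(n+2)/4}$. The tails are heaviest for $n=1$, so $\Pr[|\xi|>\tau]\lesssim\tau^{-1/2}$.

Repeat this $M=n(n+1)/2$ times. The distance from $u_iu_i^T$ to the span of its predecessors is at least $|u_i^THu_i|$, where $H$ is a symmetric matrix of unit Frobenius norm orthogonal to them. By Lemma 2.3 and a union bound, with probability $0.95$ all these distances are at least $1/\operatorname{poly}(n)$, and all noise terms are at most $\operatorname{poly}(n)$.

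The resulting linear system for $A$ has unit rows, and its determinant has absolute value at least $\operatorname{poly}(n)^{-M}$. Its solution therefore satisfies $\|\hat A-A\|\le\exp(O(n^2\log2n))$. After multiplying by $e^{-ix^T\hat Ax}$, the covariance has norm at most $\exp(O(n^2\log2n))$. Conclude by (1) and Lemma 2.5, applied to the original state in this frame. ∎

## 4 A Lower Bound for Fewer than $2n$ Copies

Throughout this section, fix $t\ge1$, and put $\eta=1/t$ and $p=2+2\eta$. We first prove the decoupling inequality. We then apply it to a single measurement, and finally to adaptive protocols.

### 4.1 A Weighted Decoupling Inequality

Write points of $\mathbb R^{d+1}$ as $\theta=(b,a)$, and frequencies as $(x,s)$, where $b,x\in\mathbb R^d$. For $c\in\mathbb R^d$, define
$$\|(b,a)\|_{c,\delta}=\delta|b+2ac|+\delta^2|a|.$$

**Definition 4.1.** Let $0\le d\le t$, $B\ge1$, and $0<\delta\le1$. A *$(d,B,\delta)$-family* is a finite collection of triples $(c_i,F_i,q_i)$ with the following properties.

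1. The centres $c_i\in\mathbb R^d$ satisfy $|c_i|\le B$, and every ball of radius $\delta$ contains at most $B$ of them.
2. Each $F_i$ is a Schwartz function on $\mathbb R^{d+1}$ with spectrum in $\{(x,s):|x-c_i|\le B\delta,\ |s-|x|^2|\le B\delta^2\}$.
3. Each $q_i$ is positive, and $q_i(\theta+\Delta)\le(1+\|\Delta\|_{c_i,\delta})^Bq_i(\theta)$ for all $\theta,\Delta$.

Let $A_d(B,\delta)$ be the least constant, at least $1$, such that every such family satisfies
$$\int\Big|\sum_iF_i\Big|^p\Big(\sum_iq_i\Big)^{-\eta}\le A_d(B,\delta)\sum_i\int|F_i|^pq_i^{-\eta}.\tag{5}$$

**Theorem 4.2 (Weighted Decoupling).** $A_d(B,\delta)\le\exp\big(C(\ln(2/\delta))^{d/(d+1)}\big)$.

Call a positive function $W$ *moderate* if $W(\theta+\Delta)\lesssim(1+\delta|\Delta|)^BW(\theta)$. Any sum of the $q_i$ is moderate, and so is its power $-\eta$.

Fix $M=t+B+2$. Fix also a function $\varphi\asymp(1+|\theta|)^{-M}$ with spectrum in the unit ball. For example, convolve $(1+|\theta|)^{-M}$ with $|\chi_0|^2$, where $\chi_0\ne0$ is a Schwartz function with spectrum in the ball of radius $1/2$. Put $\varphi_r=r^{-d-1}\varphi(\cdot/r)$. We use the standard bound $\varphi_r*\varphi_{r'}\lesssim\varphi_{r'}$ for $r\le r'$.

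**Lemma 4.3 (Multilinear Step).** *Let $d\ge1$, $L\ge2$, and $0<\gamma\le1/d$, and let $W$ be moderate. For $0\le j\le d$, let $G_j\ge0$ be a Schwartz function with spectrum in $\{\xi:|\xi_j|\lesssim|\xi|/L+\delta^2\}$. If $1\le r\le1/(L\delta)$, then*
$$\int W\prod_j(G_j*\varphi_r)^\gamma\lesssim\int W\prod_j(G_j*\varphi_{Lr})^\gamma,$$
*with a constant independent of $L$, $r$, and $\delta$.*

*Proof.* The spectrum of $G_j*\varphi_r$ lies in $\{|\xi_j|\lesssim1/(Lr)\}$. So this function equals its convolution, in coordinate $j$ alone, with a Schwartz kernel of width $Lr$.

Let $Q$ be an axis-parallel cube of side $Lr$ with centre $v$. On $Q$, we then have $G_j*\varphi_r\lesssim H_j$, where
$$H_j(\theta)=\frac1{Lr}\int_{\mathbb R}(G_j*\varphi_r)(\theta_{-j},u)\Big(1+\frac{|u-v_j|}{Lr}\Big)^{-M}du.$$
The function $H_j$ does not depend on coordinate $j$, and
$$\operatorname{avg}_QH_j\lesssim(G_j*\varphi_r*\varphi_{Lr})(v)\lesssim(G_j*\varphi_{Lr})(v).$$
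Both $W$ and $G_j*\varphi_{Lr}$ vary by at most a constant factor on $Q$. Apply Lemma 2.2, and sum over a tiling by such cubes. ∎

*Proof of Theorem 4.2.* By Cauchy–Schwarz and Lemma 2.1, a family with $J$ members satisfies (5) with constant $J^{1+\eta}$. Hence
$$A_d(B,\delta)\lesssim\delta^{-2d}.\tag{6}$$
This proves the case $d=0$. We proceed by induction on $d$.

Let $d\ge1$, $L\ge2$, and $\delta\le L^{-d-1}$. We will show that, for some $B'$ depending only on $B$ and $t$,
$$A_d(B,\delta)\le C\,A_{d-1}(B',1/L)\,A_d(B,L\delta)+L^C\,C^{\ln(1/\delta)/\ln L}.\tag{7}$$

**Localisation.** Put $F=\sum_iF_i$ and $W=(\sum_iq_i)^{-\eta}$. Partition $\mathbb R^d$ into grid cubes $\alpha$ of diameter $1/L$, and keep the $J\lesssim L^d$ cubes that contain a centre. Split each into at most $L^C$ subcubes $\omega$ of diameter at most $L^{-d-1}$. Let $c_\alpha$ and $c_\omega$ be the midpoints. Define $F_\alpha$, $q_\alpha$, and $F_\omega$ by summing over the centres in the respective cube.

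Fix a Schwartz function $\chi$ with spectrum in the unit ball and $\|\chi\|_p=1$. Put
$$\chi_v(\theta)=L^{-2(d+1)/p}\chi\big((\theta-v)/L^2\big).$$
Since $L^2\le1/\delta$, for every function $G$ and every moderate $W'$,
$$\int|G|^pW'\asymp\int\|\chi_vG\|_p^p\,W'(v)\,dv.\tag{8}$$

Fix $v$, and let $m=\max_\alpha\|\chi_vF_\alpha\|_p$. Call $\alpha$ *significant* if $\|\chi_vF_\alpha\|_p\ge m/J$. In each significant cube, select a subcube $\omega$ with $\|\chi_vF_\omega\|_p\ge L^{-C}m$. Call $v$ *narrow* if the selected midpoints all lie within $1/L$ of one affine hyperplane in $\mathbb R^d$. Otherwise, call $v$ *broad*.

**Case 1: $v$ is narrow.** The spectrum of $\chi_vF_\alpha$ satisfies $|x-c_\alpha|\lesssim1/L$ and $|s-|x|^2|\lesssim1/L^2$.

Rotations of $x$, and the maps $(x,s)\mapsto(x-x_0,\ s-2x_0\cdot x+|x_0|^2)$, preserve $s-|x|^2$. They act on functions by modulations and volume-preserving linear changes of variable. So in bounding $L^p$ norms, we may take the hyperplane to be $\{x_d=0\}$.

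Fix the coordinate $b_d$. The slices of the significant functions $\chi_vF_\alpha$ have spectra in the projections of the original spectra, on which $x_d^2\lesssim1/L^2$. With the projected midpoints as centres, and the constant weights $q_\alpha(v)$, these slices form a $(d-1,B',1/L)$-family. Apply (5) to it, and integrate over $b_d$.

The insignificant cubes contribute at most $m$ to $\|\chi_vF\|_p$. Also, $W(v)$ is at most the power $-\eta$ of any partial sum of the $q_\alpha(v)$. So
$$\|\chi_vF\|_p^p\,W(v)\lesssim A_{d-1}(B',1/L)\sum_\alpha\|\chi_vF_\alpha\|_p^p\,q_\alpha(v)^{-\eta}.$$
By (8), the integral over $v$ of the sum on the right is $\lesssim\sum_\alpha\int|F_\alpha|^pq_\alpha^{-\eta}$.

For each $\alpha$, remove a modulation and rescale by
$$\tilde x=L(x-c_\alpha),\qquad(\tilde b,\tilde a)=\big((b+2ac_\alpha)/L,\ a/L^2\big).$$
This multiplies $s-|x|^2$ by $L^2$, and turns $\|\cdot\|_{c_i,\delta}$ into $\|\cdot\|_{\tilde c_i,L\delta}$. So the triples with $c_i\in\alpha$ become a $(d,B,L\delta)$-family. Applying (5) to each of these families gives the first term of (7).

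**Case 2: $v$ is broad.** We can greedily choose selected subcubes $\omega_0,\dots,\omega_d$, with midpoints $x^0,\dots,x^d$, so that each midpoint after the first is more than $1/L$ from the affine span of the earlier ones. Let $T$ be the matrix with columns $(-2x^j,1)$. Then $\|T\|\lesssim1$ and $|\det T|\ge L^{-d}$, so $\|T^{-1}\|\lesssim L^d$.

Put $G_j=|F_{\omega_j}\circ T|^2$. Every frequency of $G_j$ has the form $\xi=T^T(x-x',\,s-s')$, with $(x,s)$ and $(x',s')$ in the spectrum of $F_{\omega_j}$. Hence
$$\xi_j=(x+x'-2x^j)\cdot(x-x')+O(\delta^2).$$
Here $|x+x'-2x^j|\lesssim L^{-d-1}$ and $|x-x'|\lesssim L^d|\xi|$. So the $G_j$ satisfy the hypothesis of Lemma 4.3.

The function $\chi_vF_{\omega_j}$ has spectrum in a ball of radius $O(1)$. Bernstein's inequality and the decay of $\chi$ give
$$\|\chi_vF_{\omega_j}\|_p^2\lesssim\|\chi_vF_{\omega_j}\|_2^2\le L^C(G_j*\varphi_1)(T^{-1}v).$$
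Let $\gamma=(1+\eta)/(d+1)$, which is at most $1/d$ because $d\le t$. Since $\|\chi_vF\|_p\le Jm$,
$$\|\chi_vF\|_p^p\le L^C\prod_j(G_j*\varphi_1)(T^{-1}v)^\gamma.\tag{9}$$
There are at most $L^C$ possible tuples of subcubes. So it is enough to integrate the right side of (9) against $W$ for one fixed tuple.

Substitute $v=T\theta$, and note that $W\circ T$ is moderate. Let $r$ be the largest power of $L$ that is at most $1/\delta$. Repeated use of Lemma 4.3 replaces $\varphi_1$ by $\varphi_r$, at a cost of $C^{\ln(1/\delta)/\ln L}$.

Now expand the square in $G_j*\varphi_r$. The term of a pair $(i,i')$ vanishes unless $|c_i-c_{i'}|\lesssim L^{d+1}\delta$. So each $i$ has at most $L^C$ partners, and
$$G_j*\varphi_r\le L^C\sum_ig_i,\qquad\text{where }g_i=|F_i\circ T|^2*\varphi_r.$$
Finally,
$$\int(W\circ T)\Big(\sum_ig_i\Big)^{1+\eta}\le\sum_i\int g_i^{1+\eta}(q_i\circ T)^{-\eta}\lesssim\sum_i\int\big(|F_i|^pq_i^{-\eta}\big)\circ T.$$
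The first step is Lemma 2.1. The second uses Jensen's inequality, the moderation of $q_i^{-\eta}$, and $r\le1/\delta$. Undoing the substitution gives the second term of (7).

**Solving the recursion.** Let $\delta$ now be arbitrary. Apply (7) with a fixed $L$ until the scale exceeds $L^{-d-1}$, and then apply (6). This takes at most $\ln(1/\delta)/\ln L$ steps. With the inductive hypothesis, we obtain
$$\ln A_d(B,\delta)\lesssim\ln L+\frac{\ln(1/\delta)}{\ln L}(\ln L)^{(d-1)/d}.$$
Choosing $\ln L=1+(\ln(2/\delta))^{d/(d+1)}$ completes the proof. ∎

### 4.2 A Single Measurement

Let $h\in L^2(\mathbb R^t)$ be a unit vector supported in the unit ball. For $\theta=(b,a)$, define
$$\Psi_\theta(x)=e^{i(b\cdot x+a|x|^2)}h(x).$$
The next lemma says that every measurement of $\Psi_\theta$ is close, in Rényi divergence, to an experiment that sees $\theta$ only coarsely.

**Lemma 4.4 (Smoothing a Measurement).** *Let $f(y\mid\theta)$ be the outcome distribution of a measurement of $\Psi_\theta$ with finitely many outcomes, and let $0<\delta\le1$. There are probability distributions $q(\cdot\mid\theta)$ with the following properties.*

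1. *If $|\theta-\theta'|\le1/\delta$, then $q(y\mid\theta)\lesssim q(y\mid\theta')$ for all $y$.*
2. *On every ball of radius $\delta^{-2}$, the average of $\sum_yf(y\mid\theta)^{1+\eta}q(y\mid\theta)^{-\eta}$ is at most $\exp\big(C(\ln(2/\delta))^{t/(t+1)}\big)$.*

*Proof.* Write each measurement operator as a countable sum of positive rank-one operators. Both properties survive merging outcomes, the second by Lemma 2.1. So we may assume that $f(y\mid\theta)=|\langle e_y,\Psi_\theta\rangle|^2$, where $y$ ranges over a countable set and $\sum_y|e_y\rangle\langle e_y|=I$.

Cover the unit ball by grid cubes of side $\delta$, with midpoints $c_i$ and indicator functions $\mathbf 1_i$. Put
$$u_{y,i}(\theta)=\langle e_y,\mathbf 1_i\Psi_\theta\rangle.$$
Then $f(y\mid\theta)=|\sum_iu_{y,i}(\theta)|^2$. Also, $\sum_y|u_{y,i}(\theta)|^2=\|\mathbf 1_ih\|^2$ for every $\theta$. We omit the pairs $(y,i)$ for which $u_{y,i}$ vanishes identically.

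Let $w_i$ be the probability density proportional to $(1+\|\cdot\|_{c_i,\delta})^{-t-2}$. Define
$$q_{y,i}=|u_{y,i}|^2*w_i,\qquad q(y\mid\theta)=\sum_iq_{y,i}(\theta).$$
Then $\sum_yq(y\mid\theta)=1$. Each $q_{y,i}$ satisfies Condition 3 of Definition 4.1 with exponent $t+2$. This gives the first property.

In the coordinates $(\delta(b+2ac_i),\delta^2a)$, the function $u_{y,i}$ is a modulation of a bounded function with spectrum in a ball of radius $O(1)$. Such a function equals its convolution with a fixed Schwartz kernel. So Cauchy–Schwarz gives $|u_{y,i}|^2\lesssim q_{y,i}$.

Given a ball $\mathcal B$ of radius $\delta^{-2}$ and centre $\theta_0$, let $\zeta(\theta)=\zeta_0(\delta^2(\theta-\theta_0))$. Here $\zeta_0$ is a fixed Schwartz function with bounded spectrum, and $|\zeta_0|\ge1$ on the unit ball. For each $y$, the triples $(c_i,\zeta u_{y,i},q_{y,i})$ form a $(t,B,\delta)$-family, with $B$ depending only on $t$. Hence
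$$\int_{\mathcal B}\sum_yf^{1+\eta}q^{-\eta}\le A_t(B,\delta)\sum_{y,i}\int|\zeta|^p|u_{y,i}|^pq_{y,i}^{-\eta}\lesssim A_t(B,\delta)\int|\zeta|^p\sum_{y,i}|u_{y,i}|^2.$$
The last sum equals $1$, and $\int|\zeta|^p\lesssim\operatorname{vol}(\mathcal B)$. Theorem 4.2 now gives the second property. ∎

### 4.3 Adaptive Protocols

By increasing $C_t$ in Theorem 1.2, we may assume that $E$ is large in terms of $t$. Let $J$ be the largest integer with $2^{3\cdot4^J}\le E$. Put
$$\ell_j=2^{4^{J-j}}\quad(0\le j\le J),\qquad\Lambda=\ln\ell_0\ge\tfrac1{12}\ln E.$$

**The hard family.** Let $g(x)\propto e^{-\Lambda^2x^2/4}$ have unit norm. In this state, $X$ has variance $\Lambda^{-2}$ and $P$ has variance $\Lambda^2$.

Choose $t-1$ of the $2n-2$ quadratures of modes $2,\dots,n$, and call them $R'_2,\dots,R'_t$. This is where we use $t\le2n-1$. For $\vartheta=(k,a)\in[0,\ell_0)^t\times[0,\ell_0)$, let $\rho_\vartheta$ be the average state produced as follows.

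1. Draw $z=(1,z_2,\dots,z_t)$, where the $z_j$ are independent standard Gaussians.
2. Prepare mode $1$ with wavefunction $e^{i((k\cdot z)x+ax^2)}g(x)$.
3. Prepare the other modes in the vacuum, and displace each $R'_j$ by $\ell_0z_j$.

The phase in Step 2 adds $2k\cdot z+4aX$ to $P$. So $\rho_\vartheta$ is a Gaussian state displaced by an independent Gaussian vector, and is itself Gaussian. Its energy is at most $2n+C\ell_0^2\le E$.

**Lemma 4.5 (Separation).** *If $|a-a'|\ge100\Lambda^2$, then $\rho_{(k,a)}$ and $\rho_{(k',a')}$ have trace distance at least $0.9$.*

*Proof.* Measure the observable
$$O=P-4aX-2k_1-\frac2{\ell_0}\sum_{j\ge2}k_jR'_j.$$
Under the first state, it has mean zero and variance at most $\Lambda^2+4t\le2\Lambda^2$. Under the second, it is Gaussian with variance at least $16(a-a')^2/\Lambda^2\ge(400\Lambda)^2$. So the event $|O|\le10\Lambda$ has probability at least $0.98$ in the first case, and at most $0.02$ in the second. ∎

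*Proof of Theorem 1.2.* Draw $\vartheta$ uniformly. Let $A=\exp(C_1\Lambda^{t/(t+1)})$, where $C_1$ is a large constant. Consider a protocol with $N$ rounds, where
$$(16t)^N\le\frac{\Lambda^{1/(t+1)}}{4C_1}.\tag{10}$$
We show that its success probability tends to $0$ as $E\to\infty$, uniformly over such protocols and over $n$. Taking logarithms in (10) then gives the stated bound. Note that (10) implies $N\le\ln\Lambda$ and $\ln\ell_N=4^{-N}\Lambda\ge\sqrt\Lambda$.

**Finitely many outcomes.** We may assume that each measurement has finitely many outcomes. To see this, let $v_r(\pi)$ be the supremum of the success mass achievable with $r$ such rounds, when $\vartheta$ has unnormalised density $\pi$. This functional is positively homogeneous and $1$-Lipschitz on $L^1$.

The outcome laws of a general measurement have densities $f(y\mid\vartheta)$ with respect to its law under a faithful state. The map $y\mapsto\pi(\cdot)f(y\mid\cdot)$ is approximated in $L^1$ by its averages over finite partitions of the outcome space. By induction on $r$, general measurements achieve at most $v_r(\pi)$.

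**Reduction to $\Psi_\theta$.** Give the learner $t$ copies in every round. Reveal to it the $t\times t$ matrix $Z$ whose rows are the vectors $z$ of these copies. It can then prepare modes $2,\dots,n$ itself. The first modes have joint wavefunction $e^{i(b\cdot x+a|x|^2)}g^{\otimes t}(x)$, where $b=Zk$.

Replace $g^{\otimes t}$ by its normalised restriction $h$ to the unit ball. By Markov's inequality, the discarded mass is at most $t/\Lambda^2$. So the success probability changes by at most $N\sqrt t/\Lambda$. Round $j$ is now a measurement of $\Psi_{(Z_jk,a)}$, chosen using $Z_j$ and the history. Call this the *real experiment*, and let $f_j(y\mid\vartheta)$ be the outcome distribution in round $j$.

Call $Z$ *regular* if $\|Z\|\le\Lambda$ and $\|Z^{-1}\|\le\Lambda$. We have $\|Z^{-1}\|\le\|Z\|^{t-1}/|\det Z|$, and $\det Z$ is a nonzero polynomial of degree at most $t$. By Markov's inequality and Lemma 2.3, both $\|Z\|\le\Lambda^{1/(2t)}$ and $|\det Z|\ge\Lambda^{-1/2}$ hold except with probability $C\Lambda^{-1/(2t)}$. In that case, $Z$ is regular.

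**The ideal experiment.** Partition the parameter space into grid cubes of side $\ell_j$, which we call *level-$j$ cubes*. These partitions are nested. In round $j$, apply Lemma 4.4 with $\delta^{-2}=(t+1)\Lambda\ell_{j-1}$. Let $q_j(y\mid\vartheta)$ be the resulting distribution at $\theta=(Z_jk,a)$.

Suppose that $Z_j$ is regular, and consider the map $\vartheta\mapsto\theta$. The image of a level-$(j-1)$ cube lies in a ball of radius $\delta^{-2}$, and fills a fraction $\gtrsim\Lambda^{-2t-1}$ of it. So, for large enough $C_1$,
$$\operatorname{avg}_{\vartheta\in Q}\sum_yf_j(y\mid\vartheta)^{1+\eta}q_j(y\mid\vartheta)^{-\eta}\le A\quad\text{for every level-}(j-1)\text{ cube }Q.\tag{11}$$
The image of a level-$j$ cube has diameter at most $(t+1)\Lambda\ell_j\le\ell_j^2\le1/\delta$. So, if $\vartheta^{(j)}$ is the midpoint of the level-$j$ cube containing $\vartheta$, then
$$q_j(y\mid\vartheta)\le A\,q_j(y\mid\vartheta^{(j)}).\tag{12}$$

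In the *ideal experiment*, the outcome $y_j$ is drawn from $q_j(\cdot\mid\vartheta^{(j)})$ instead of $f_j(\cdot\mid\vartheta)$. There, the likelihood of the first $j$ rounds is constant on each level-$j$ cube. So given these rounds, $\vartheta$ is distributed as a mixture of uniform distributions on level-$j$ cubes.

**Comparing the experiments.** Put $B_j=A^{(4t)^j}$. Call round $j$ *good* if $Z_j$ is regular and $f_j(y_j\mid\vartheta)\le B_j\,q_j(y_j\mid\vartheta)$.

Consider the joint law of $\vartheta$ and the first $j$ rounds, on the event that these rounds are all good. By (12), its density in the real experiment is at most $D_j$ times its density in the ideal one, where
$$D_j=\prod_{i=1}^jAB_i\le A^{2(4t)^j}.$$

Next, the total $f_j$-probability of the outcomes with $f_j>B_jq_j$ is at most $B_j^{-\eta}\sum_yf_j^{1+\eta}q_j^{-\eta}$. Change measure on the first $j-1$ rounds, and apply (11). The real probability that round $j$ is the first bad round, and that $Z_j$ is regular, is then at most
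$$D_{j-1}B_j^{-\eta}A\le A^{2(4t)^{j-1}-4(4t)^{j-1}+1}\le1/A.$$

By Lemma 4.5, any fixed output succeeds only for values of $a$ in an interval of length $100\Lambda^2$. In the ideal experiment, the final conditional density of $a$ is at most $1/\ell_N$. So the ideal success probability is at most $100\Lambda^2/\ell_N$. By (10), $D_N\le\sqrt{\ell_N}$. The success probability of the original protocol is therefore at most
$$N\Big(\frac{\sqrt t}\Lambda+C\Lambda^{-1/(2t)}+\frac1A\Big)+\frac{100\Lambda^2}{\sqrt{\ell_N}},$$
which tends to $0$.

**Pure and centred states.** For $t=1$, the states $\rho_\vartheta$ are pure. For $t\le2n-2$, make $z_1$ a standard Gaussian as well, and record it in one more quadrature $R'_1$. The states are then centred. In Lemma 4.5, replace $2k_1$ by $2k_1R'_1/\ell_0$. The rest of the proof is unchanged. ∎
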